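# Which ζ-Balls Make Distributionally Robust Optimization Statistically Robust?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xu and Zhang proved that two distributionally robust optimization (DRO) models with ζ-balls are quantitatively statistically robust: under the Kantorovich metric, the law of the optimal value depends Lipschitz continuously on the distribution of the data, uniformly in the sample size and the radius. We ask which ζ-balls have this property. We show that the best robustness constant equals the best constant in an insertion problem for the generator of the metric. For the Kolmogorov ball it is $1$ in dimension one, $\sqrt2$ in dimension two, and infinite in higher dimensions. For the Zolotarev ball it is $1+\sqrt2$ at order two, in every dimension, and infinite at higher integer orders. We also compute it for all Fortet–Mourier balls. Finally, in dimension at least four, no radial characteristic kernel gives a finite constant. For the Gaussian kernel with $N$ samples and radius of order $N^{-1/2}$, the constant is $N^{1/2-o(1)}$.

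**Keywords.** DRO models, ζ-balls, quantitative statistical robustness, insertion of Lipschitz functions, maximum mean discrepancy

## 1 Introduction

The subject of this paper is the data-driven problem

$$\text{(DRO-ball)}\qquad \vartheta(P_N):=\inf_{x\in X}\ \sup_{P'\in\mathcal B_{\mathscr G}(P_N,r)}\mathbb E_{P'}[f(x,\xi)].\tag{1.1}$$

Here $X$ is compact, $\xi$ ranges over a closed convex set $\Xi\subset\mathbb R^k$, the loss $f$ is continuous and $L$-Lipschitz in $\xi$, and $P_N$ is the empirical distribution of iid samples $\xi^1,\dots,\xi^N$. The ambiguity set is the ζ-ball of radius $r>0$,

$$\mathcal B_{\mathscr G}(P,r):=\{P'\in\mathscr P(\Xi):\mathsf{dl}_{\mathscr G}(P',P)\le r\},\qquad \mathsf{dl}_{\mathscr G}(P',P):=\sup_{g\in\mathscr G}|\mathbb E_{P'}g-\mathbb E_Pg|.$$

The class $\mathscr G$ is called the generator. The distance is $+\infty$ if some $g\in\mathscr G$ is not integrable. The 1-Lipschitz functions generate the Kantorovich metric $\mathsf{dl}_K$.

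Suppose that contamination changes the distribution of the samples from $P$ to $Q$. Write $\hat\vartheta$ for $\vartheta(P_N)$ as a function of the samples. Quantitative statistical robustness is the inequality

$$\mathsf{dl}_K\big(P^{\otimes N}\circ\hat\vartheta^{-1},\,Q^{\otimes N}\circ\hat\vartheta^{-1}\big)\le \kappa L\,\mathsf{dl}_K(P,Q).\tag{1.2}$$

Let $\kappa_N(\mathscr G,r)$ be the least $\kappa$ for which (1.2) holds for all $X,f,L,P,Q$, whenever the two laws are defined. Set

$$\kappa(\mathscr G,r):=\sup_N\kappa_N(\mathscr G,r),\qquad \kappa(\mathscr G):=\sup_{r>0}\kappa(\mathscr G,r).$$

Uniformity in $r$ matters because the radius is usually decreased as $N$ grows.

Xu and Zhang [20, Theorem 4.1 and Proposition 4.1] obtain (1.2) with $\kappa=1$ for the ball generated by the losses themselves and for the Kantorovich ball. Both proofs rest on the fact that a ζ-ball moves no farther than its center [13], which holds for every generator. It is therefore natural to ask whether other ζ-balls are robust too, and with what constant. The following are standard choices.

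**Example 1.1 (Kolmogorov ball; see [3, 21])** On $\Xi=[0,1]^k$, the distance is $\sup_\xi|F_P(\xi)-F_Q(\xi)|$, where $F_P$ is the distribution function of $P$.

**Example 1.2 (Fortet–Mourier ball; see [21])** On $\Xi=\mathbb R^k$ and for $p>1$, the generator $\mathscr F_p$ consists of all $g$ with
$$|g(\xi)-g(\eta)|\le\max\{1,\|\xi\|,\|\eta\|\}^{p-1}\|\xi-\eta\|.$$

**Example 1.3 (Zolotarev ball; see [23])** On $\Xi=\mathbb R^k$ and for an integer $s\ge1$, the generator $\mathscr Z_s$ consists of all $g$ whose derivative of order $s-1$ is 1-Lipschitz in the operator norm.

**Example 1.4 (Kernel ball; see [17, 22])** The generator is the unit ball of a reproducing kernel Hilbert space, and the distance is the maximum mean discrepancy.

Statistical robustness of risk measures was studied qualitatively by Cont et al. [5] and Krätschmer et al. [11]. The quantitative form is due to Guo and Xu [10] and was extended by Wang et al. [19]. For ζ-balls, Pichler and Xu [13] prove stability in the metric that defines the ball, and Zhu et al. [22] prove strong duality. More recently, Fang et al. [8] give out-of-sample guarantees for balls tailored to the decision problem, and Dellaporta et al. [6] give risk guarantees for kernel balls whose radius includes an allowance for contamination. To our knowledge, no necessary and sufficient condition for (1.2) has been given, and $\kappa(\mathscr G)$ has not been determined for these examples beyond the Kantorovich case $\mathscr Z_1$.

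Our contributions are as follows.

- First, we prove that $\kappa(\mathscr G)\le\kappa$ if and only if a $\kappa L$-Lipschitz member of $\mathscr G$ can be inserted between any $L$-Lipschitz function and any of its majorants in $\mathscr G$ (Theorem 2.1).

- Second, we show that the constant of the Kolmogorov ball is $1$, $\sqrt2$ and $\infty$ for $k=1$, $k=2$ and $k\ge3$ respectively. In the last case the optimal value can be discontinuous in the data (Theorem 3.1).

- Third, we show that in every dimension
$$\kappa(\mathscr F_p)=p\max_{\theta\ge0}\frac{1+\theta}{1+\theta^p},\qquad \kappa(\mathscr Z_2)=1+\sqrt2,\qquad \kappa(\mathscr Z_s)=\infty\quad(s\ge3)$$
(Theorems 4.1 and 4.2).

- Fourth, we prove that for $k\ge4$ every radial characteristic kernel has an infinite constant, however rough the kernel is (Theorem 5.1). For $k\ge5$, and for sufficiently smooth kernels in any dimension, the blow-up is polynomial in $1/r$. We find its exact exponent for the Gaussian kernel (Theorem 5.2).

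Section 2 contains the characterization, Sections 3–5 treat the examples, and Section 6 lists what remains open.

Throughout, $\|\cdot\|$ is the Euclidean norm. We write $\mathscr P(\Xi)$ for the probability measures on $\Xi$ with finite first moment and $\mathscr P_0(\Xi)$ for those with finite support. For a Lipschitz function $f$ of $\xi$ alone, put
$$v_f(P,r):=\sup\{\mathbb E_{P'}f:P'\in\mathcal B_{\mathscr G}(P,r)\}.$$
This function is jointly concave in $(P,r)$, because $\mathsf{dl}_{\mathscr G}$ is jointly convex.

## 2 Quantitative statistical robustness of general ζ-balls

We first remove the sampling from the problem.

**Lemma 2.1** *Assume that $v_f(\cdot,r)$ is finite on $\mathscr P_0(\Xi)$ for every Lipschitz $f$. Then $\kappa(\mathscr G,r)$ is the least $\kappa$ such that*
$$|v_f(P,r)-v_f(Q,r)|\le\kappa\,\mathsf{dl}_K(P,Q)\tag{2.1}$$
*for all 1-Lipschitz $f$ and all $P,Q\in\mathscr P_0(\Xi)$.*

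**Proof.** If (2.1) holds, then
$$|\hat\vartheta(\xi^1,\dots,\xi^N)-\hat\vartheta(\tilde\xi^1,\dots,\tilde\xi^N)|\le\frac{\kappa L}N\sum_i\|\xi^i-\tilde\xi^i\|.$$
Drawing the pairs $(\xi^i,\tilde\xi^i)$ independently from an optimal coupling of $P$ and $Q$ gives (1.2). This is [20, Theorem 2.1].

Conversely, let (1.2) hold for all $N$, and take $X$ to be a singleton. Any $P\in\mathscr P_0(\Xi)$ lies in the relative interior of the simplex of measures carried by its support. The restriction of the finite concave function $v_f(\cdot,r)$ to this simplex is therefore continuous at $P$. Hence $v_f(P_N,r)\to v_f(P,r)$ almost surely, and likewise for $Q$. Testing (1.2) with bounded 1-Lipschitz functions and letting $N\to\infty$ gives (2.1). ■

Different classes can generate the same metric, so a characterization must refer to a sufficiently large generator; compare Müller [12].

**Assumption 2.1**

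*(a) $\mathscr G$ is a nonempty convex symmetric subset of $C(\Xi)$. It is invariant under addition of constants, and closed in $C(\Xi)$ for the topology of pointwise convergence.*

*(b) Either $\Xi$ is compact, or there is a nonnegative $\psi\in\mathscr G$ with $\psi(\xi)/\|\xi\|\to\infty$ as $\|\xi\|\to\infty$ and with the following property. Each $g\in\mathscr G$ is the pointwise limit of Lipschitz functions $g_n\in\mathscr G$ with $|g_n|\le C_g(1+\psi)$, and these can be taken nonnegative when $g=\psi$.*

The next duality formula is known; see [22, Corollary 3.1.1]. We include a proof that covers unbounded $\Xi$.

**Lemma 2.2** *Under Assumption 2.1, let $f$ be Lipschitz, $P\in\mathscr P_0(\Xi)$ and $r>0$. Then $v_f(P,r)$ is finite and*
$$v_f(P,r)=\inf_{\lambda>0}\{\lambda r+U_\lambda(P)\},\qquad U_\lambda(P):=\inf\{\mathbb E_Ph:h\in\lambda\mathscr G,\ h\ge f\}.\tag{2.2}$$

**Proof.** The inequality "$\le$" is immediate. If $\Xi$ is compact, put $\psi=0$ and $\mathscr G_0=\mathscr G$. Otherwise, let $\mathscr G_0$ consist of the Lipschitz members of $\mathscr G$. When $\mathsf{dl}_{\mathscr G_0}(P',P)<\infty$, Fatou's lemma gives $\mathbb E_{P'}\psi<\infty$. Dominated convergence then shows that $\mathsf{dl}_{\mathscr G_0}(P',P)=\mathsf{dl}_{\mathscr G}(P',P)$.

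The set $\mathcal C:=\{P':\mathbb E_{P'}\psi\le\mathbb E_P\psi+r\}$ contains the ball and is convex and $\mathsf{dl}_K$-compact. So $v_f(P,r)$ is finite. The expression in braces below is affine in $(\lambda,g)$, and affine and continuous in $P'$. Fan's minimax theorem [7] therefore gives
$$v_f(P,r)=\inf_{\lambda>0,\ g\in\lambda\mathscr G_0}\ \sup_{P'\in\mathcal C}\{\mathbb E_{P'}[f-g]+\mathbb E_Pg+\lambda r\}.$$

Fix $(\lambda,g)$. The single constraint defining $\mathcal C$ holds strictly at $P$, so it has a Lagrange multiplier $\mu\ge0$. Put $h:=g+\mu\psi+\sup_\Xi(f-g-\mu\psi)$. The inner supremum then equals $\mathbb E_Ph+(\lambda+\mu)r$. Since $h\ge f$ and $h\in(\lambda+\mu)\mathscr G$, this proves "$\ge$". ■

**Theorem 2.1 (Characterization of quantitative statistical robustness)** *Under Assumption 2.1, the following are equivalent for each $\kappa\in[0,\infty)$.*

*(i) $\kappa(\mathscr G)\le\kappa$.*

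*(ii) Whenever $L>0$, $f$ is $L$-Lipschitz, $g\in\mathscr G$ and $f\le g$, there is a $\kappa L$-Lipschitz function $h\in\mathscr G$ with $f\le h\le g$.*

Condition (ii) involves no samples, radius or probability measures. Note that $h$ must belong to $\mathscr G$ itself, and not merely to a multiple of it.

**Proof.** Assume (ii). By scaling, it also holds for $\lambda\mathscr G$. The infimum defining $U_\lambda$ may thus be restricted to $\kappa L$-Lipschitz functions, and (i) follows from Lemmas 2.1 and 2.2.

Now assume (i). Let $f\le g$ be as in (ii), and fix $\lambda>1$.

*Step 1: $U_\lambda$ is $\kappa L$-Lipschitz on $\mathscr P_0(\Xi)$.* The function $\lambda'\mapsto U_{\lambda'}(P)$ is convex and nonincreasing on $(0,\infty)$, and finite on $[1,\infty)$. It therefore has a subgradient $-r_0\le0$ at $\lambda$. By (2.2), $v_f(P,r)\ge U_\lambda(P)+\lambda r_0$ for all $r>r_0$. Consequently
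$$U_\lambda(P)=\sup_{r>0}\{v_f(P,r)-\lambda r\},$$
and the claim follows from Lemma 2.1.

*Step 2: insertion on a finite set $F\subset\Xi$.* Let $H\subset\mathbb R^F$ be the closure of $\{h|_F:h\in\lambda\mathscr G,\ h\ge f\}$. Since $H$ is bounded below, the convex set $A:=H+\mathbb R_+^F$ is closed, contains no line, and has recession cone $\mathbb R^F_+$. Its extreme points lie in $H$.

Let $a$ be an exposed point of $A$. A linear functional whose unique minimizer over $A$ is $a$ has strictly positive coefficients. After normalization it is a probability measure $P$ with support $F$, and its minimum is $U_\lambda(P)$.

For $\xi,\xi'\in F$ and small $t>0$, put $P_t:=P+t(\delta_{\xi'}-\delta_\xi)$. Let $a_t$ minimize $\langle P_t,\cdot\rangle$ over $A$. The $a_t$ are bounded, so uniqueness gives $a_t\to a$. By Step 1,
$$t\big(a_t(\xi')-a_t(\xi)\big)\le U_\lambda(P_t)-U_\lambda(P)\le t\kappa L\|\xi'-\xi\|.$$
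Thus $a$ is $\kappa L$-Lipschitz on $F$.

In a closed convex set without lines, every extreme point is a limit of exposed points, and every point is a convex combination of extreme points plus a recession direction [14, Theorems 18.5 and 18.6]. Since $g|_F\in A$, there is a $\kappa L$-Lipschitz element $a_F\in H$ with $a_F\le g|_F$.

*Step 3: passage to the limit.* For each finite $F$ and each $\eta>0$, choose $h_{F,\eta}\in\lambda\mathscr G$ with $h_{F,\eta}\ge f$ on $\Xi$ and $|h_{F,\eta}-a_F|\le\eta$ on $F$. Direct the pairs $(F,\eta)$ by increasing $F$ and decreasing $\eta$. By Tychonoff's theorem, a subnet converges pointwise in $[-\infty,\infty]^\Xi$. Its limit $h_\lambda$ satisfies $f\le h_\lambda\le g$ and is $\kappa L$-Lipschitz. Hence $h_\lambda\in\lambda\mathscr G$ by Assumption 2.1(a).

By the Arzelà–Ascoli theorem, $h_\lambda$ converges pointwise along some sequence $\lambda\downarrow1$. The limit is also the limit of $h_\lambda/\lambda\in\mathscr G$, and it is the required function. ■

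Taking $f=g$ shows that $\kappa(\mathscr G)\ge1$ if $\mathscr G$ contains a nonconstant Lipschitz function. We can now say exactly when the constant of [20] is attained.

**Corollary 2.1** *Under Assumption 2.1, $\kappa(\mathscr G)\le1$ if and only if the envelope*
$$g_L(\xi):=\inf_{\eta\in\Xi}\{g(\eta)+L\|\xi-\eta\|\}$$
*belongs to $\mathscr G$ whenever $g\in\mathscr G$, $L>0$ and $g_L$ is finite.*

**Proof.** The envelope is the largest $L$-Lipschitz minorant of $g$. If it belongs to $\mathscr G$, it can serve as $h$. Conversely, $f=g_L$ forces $h=g_L$. ■

**Example 2.1** The envelope increases neither the oscillation nor the Lipschitz constant. Total variation balls and bounded Lipschitz balls on a compact set therefore have constant 1.

The same holds for the Cramér distance $(\int(F_P-F_Q)^2)^{1/2}$ on a compact interval. Its generator consists of the absolutely continuous $g$ with $\int g'^2\le1$. On a component $J$ of $\{g_L<g\}$, the envelope is the minimum of $g(e)+L|\xi-e|$ over the endpoints $e$ of $J$ at which $g_L=g$. Following $g$ from these endpoints to the highest point of $g_L$ on $\bar J$ gives $\int_J|g'|\ge L|J|$. Hence $\int_Jg'^2\ge L^2|J|=\int_J(g_L')^2$. On $\{g_L=g\}$ the derivatives agree almost everywhere, so Corollary 2.1 applies.

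## 3 Statistical robustness of the DRO models with Kolmogorov balls

Let $\Xi=[0,1]^k$. Let $\mathscr K_k$ consist of the continuous $g$ with $|\int g\,d\nu|\le\sup|F_\nu|$ for all finitely supported signed measures $\nu$ of total mass zero. This class satisfies Assumption 2.1.

It also generates the Kolmogorov distance. Rounding all coordinates upwards to the grid $\Gamma_n:=\{0,1/n,\dots,1\}^k$ does not increase that distance, so $\mathsf{dl}_{\mathscr K_k}(P,Q)\le\sup|F_P-F_Q|$. For the reverse inequality, consider products $\prod_i\chi_i(\xi_i)$ of continuous nonincreasing functions with values in $[0,1]$. They are averages of indicators of (possibly empty) lower orthants, so they belong to $\mathscr K_k$. Every such indicator is a pointwise limit of these products.

**Theorem 3.1 (Quantitative statistical robustness with Kolmogorov balls)** *We have $\kappa(\mathscr K_1)=1$ and $\kappa(\mathscr K_2)=\sqrt2$. For $k\ge3$ and $0<r\le1/8$, there are a 1-Lipschitz $f$ and measures $P,Q_\delta\in\mathscr P_0(\Xi)$ such that*
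$$\mathsf{dl}_K(P,Q_\delta)\to0\ \text{ as }\delta\downarrow0,\qquad v_f(P,r)-v_f(Q_\delta,r)\ge r/2.$$
*In particular, $\kappa(\mathscr K_k,r)=\infty$.*

The upper bounds use a variation estimate of a type familiar from the theory of hysteresis operators [4]. We prove the version we need.

**Proof.** *Upper bounds.* For $u\in\mathbb R^{n+1}$, put
$$\operatorname{Var}(u):=\sum_{i<n}|u_{i+1}-u_i|,\qquad \operatorname{Var}^*(u):=|u_n|+\operatorname{Var}(u).$$
Let $\mathcal V_n(g)$ be the supremum of $\int g\,d\nu$ over signed measures on $\Gamma_n$ with mass zero and $\sup|F_\nu|\le1$. By rounding, a continuous $g$ belongs to $\mathscr K_k$ if and only if $\mathcal V_n(g)\le1$ for all $n$.

Summation by parts gives $\mathcal V_n=\operatorname{Var}$ for $k=1$. For $k=2$, with $g_{ij}:=g(i/n,j/n)$, it gives
$$\begin{aligned}\mathcal V_n(g)&=\operatorname{Var}(g_{\cdot n})+\operatorname{Var}(g_{n\cdot})+\sum_{i,j<n}|g_{ij}-g_{i+1,j}-g_{i,j+1}+g_{i+1,j+1}|\\&=\operatorname{Var}(g_{\cdot n})+\sum_{j<n}\operatorname{Var}^*(g_{\cdot j}-g_{\cdot,j+1}).\end{aligned}\tag{3.1}$$

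Define $(Tu)_i:=\min_l\{u_l+L|i-l|/n\}$. We claim that $T$ is nonexpansive for both $\operatorname{Var}$ and $\operatorname{Var}^*$. The map $T$ consists of the forward sweep
$$m_0=u_0,\qquad m_i=\min\{m_{i-1}+L/n,\ u_i\},$$
followed by the analogous backward sweep.

Let $w$ be the difference of two inputs of the forward sweep, and $d$ the difference of the outputs. Then $d_0=w_0$, and $d_i$ lies between $d_{i-1}$ and $w_i$. Therefore
$$|d_i-d_{i-1}|+|w_i-d_i|=|w_i-d_{i-1}|\le|w_i-w_{i-1}|+|w_{i-1}-d_{i-1}|.$$
Summing gives $\operatorname{Var}(d)+|w_n-d_n|\le\operatorname{Var}(w)$, which proves both bounds for the forward sweep. For the backward sweep, the same argument gives $\operatorname{Var}(d)\le\operatorname{Var}(w)$, and now $d_n=w_n$. This proves the claim.

Since $T0=0$, formula (3.1) shows that applying $T$ in the first coordinate does not increase $\mathcal V_n$. By symmetry, the same holds in the second coordinate. Thus, for $k\le2$ and $g\in\mathscr K_k$, the function
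$$h^{(n)}(\xi):=\min_{\eta\in\Gamma_n}\{g(\eta)+L\|\xi-\eta\|_1\}$$
satisfies $\mathcal V_n(h^{(n)})\le1$. As $n\to\infty$, it converges to the function $h$ obtained by minimizing over all $\eta\in\Xi$. Since $\mathcal V_n\le\mathcal V_{n'}$ whenever $n$ divides $n'$, we get $h\in\mathscr K_k$. The function $h$ is $\sqrt k\,L$-Lipschitz, and it lies between $g$ and any $L$-Lipschitz minorant of $g$. Theorem 2.1 gives $\kappa(\mathscr K_k)\le\sqrt k$.

*Lower bounds.* For $k=1$, use the remark before Corollary 2.1. For $k=2$, take
$$g(\xi)=\tfrac12(2-\xi_1-\xi_2),\qquad f(\xi)=\tfrac12\max\{1-\xi_1,1-\xi_2\}.$$
Then $g\in\mathscr K_2$ and $f\le g$, with equality on the edges $\xi_1=1$ and $\xi_2=1$. For any $h\in\mathscr K_2$ between them, the two edge terms in (3.1) already sum to 1. All mixed differences of $h$ therefore vanish, so $h=g$. The Lipschitz constants of $g$ and $f$ have ratio $\sqrt2$.

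*Dimension $k\ge3$.* We display the first three coordinates of each atom and set the others to zero. Let $P$ have mass $4r$ at $(1,\frac12,\frac12)$, and mass $(1-4r)/4\ge r$ at each point $(1,i,j)$ with $i,j\in\{0,1\}$. Put
$$f(\xi):=\min\{\tfrac12,\ \|(\xi_2,\xi_3)-(\tfrac12,\tfrac12)\|\}.$$
With $(b_0,b_1,b_2)=(1,-2,1)$, the measure
$$P':=P-r\sum_{i,j=0}^2b_ib_j\,\delta_{(1,i/2,j/2)}$$
is a probability measure with no mass at the central point. The partial sums of $b$ are $1,-1,0$, so $P'$ is at distance $r$ from $P$. Hence $v_f(P,r)=1/2$.

For $0<\delta<1$, obtain $Q_\delta$ from $P$ by moving the central atom to $(1-\delta,\frac12,\frac12)$. Let $Q'$ be within distance $r$ of $Q_\delta$. The orthant $\{\xi_1\le1-\delta,\ \xi_2\le\frac12,\ \xi_3\le\frac12\}$ has $Q'$-mass at least $3r$. Its two subsets defined by $\xi_2<\frac12$ and by $\xi_3<\frac12$ are increasing unions of $Q_\delta$-null orthants, so each has $Q'$-mass at most $r$. Thus $Q'(f=0)\ge r$, and $v_f(Q_\delta,r)\le(1-r)/2$. ■

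## 4 Statistical robustness of the DRO models with Fortet–Mourier and Zolotarev balls

In this section $\Xi=\mathbb R^k$, with $k\ge1$ arbitrary.

### 4.1 Fortet–Mourier balls

Put $w(\xi):=\max\{1,\|\xi\|\}^{p-1}$. Let $\rho(\xi,\eta)$ be the infimum of $\int_\gamma w\,ds$ over rectifiable curves $\gamma$ from $\xi$ to $\eta$. Then $\mathscr F_p$ is the class of functions that are 1-Lipschitz for $\rho$. One inclusion follows by using segments, and the other by subdividing curves.

Assumption 2.1 holds with $\psi=\rho(0,\cdot)$. Indeed, if $g(0)=0$, then truncating $g$ between $-(n-\psi)_+$ and $(n-\psi)_+$ gives compactly supported approximants in $\mathscr F_p$ that are dominated by $\psi$.

**Theorem 4.1 (Quantitative statistical robustness with Fortet–Mourier balls)** *For $p>1$,*
$$\kappa(\mathscr F_p)=c_p:=p\max_{\theta\ge0}\frac{1+\theta}{1+\theta^p}.$$
*In particular, $\kappa(\mathscr F_2)=1+\sqrt2$.*

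**Proof.** We first show that
$$w(\xi)\|\xi-\eta\|\le c_p\,\rho(\xi,\eta).\tag{4.1}$$
Let $a=\|\xi\|$ and $D=\|\xi-\eta\|$, and note that $c_p\ge p$. If $a\le1$, use $\rho\ge D$. If $a>1$, the bound $w(z)\ge|a-\|z-\xi\||^{p-1}$ gives
$$\rho(\xi,\eta)\ge\int_0^D|a-s|^{p-1}ds.$$
For $D\le a$ this integral is at least $Da^{p-1}/p$. For $D=(1+\theta)a$ with $\theta\ge0$, it equals $a^p(1+\theta^p)/p$. This proves (4.1).

The least majorant in $\mathscr F_p$ of an $L$-Lipschitz function $f$ is
$$h(\xi):=\max_\eta\{f(\eta)-\rho(\xi,\eta)\}.$$
The maximum is attained because $\rho(\xi,\cdot)$ grows superlinearly. The function $h$ is locally Lipschitz, with $\|\nabla h\|\le w$ almost everywhere. If $h(\xi)>f(\xi)$, then a maximizer satisfies $\rho(\xi,\eta)<L\|\xi-\eta\|$, so $w(\xi)<c_pL$ by (4.1). On $\{h=f\}$ we have $\nabla h=\nabla f$ almost everywhere. Hence $h$ is $c_pL$-Lipschitz, and Theorem 2.1 gives $\kappa(\mathscr F_p)\le c_p$.

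For the converse, fix $\xi\ne\eta$ and $L>\rho(\xi,\eta)/\|\xi-\eta\|$. Take $f=-L\|\cdot-\eta\|$ and define $h$ as above. Then $h(\xi)>f(\xi)$, so a maximizer $\eta'$ in the definition of $h(\xi)$ differs from $\xi$. For small $\delta>0$, every curve from $\xi$ to $\eta'$ crosses the sphere $\|z-\xi\|=\delta$. By compactness, some $z$ on this sphere satisfies $\rho(\xi,\eta')=\rho(\xi,z)+\rho(z,\eta')$. For this $z$,
$$h(z)-h(\xi)\ge\rho(\xi,z)\ge\delta\,(w(\xi)-o(1)).$$
So the Lipschitz constant of $h$ is at least $w(\xi)$.

The only member of $\mathscr F_p$ between $f$ and $h$ is $h$ itself. Theorem 2.1 therefore gives $\kappa(\mathscr F_p)\ge w(\xi)\|\xi-\eta\|/\rho(\xi,\eta)$. Now take $\eta=-\theta\xi$ and $\|\xi\|=a$. Integrating along the segment gives $\rho(\xi,\eta)\le a^p(1+\theta^p)/p+2$. Letting $a\to\infty$ yields $\kappa(\mathscr F_p)\ge c_p$. ■

### 4.2 Zolotarev balls

The class $\mathscr Z_2$ consists of the continuous $g$ with
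$$|g(\xi+v)+g(\xi-v)-2g(\xi)|\le\|v\|^2\quad\text{for all }\xi,v.$$
It therefore satisfies Assumption 2.1(a).

For (b), take $\psi=\frac12\|\cdot\|^2$. Write $g$ as an affine function plus $g_0$, where $|g_0|\le\psi$ and $\|\nabla g_0(\xi)\|\le\|\xi\|$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. The function $g_0(\xi)\chi(n^{-1}\log\|\xi\|)$ has compact support, and its Hessian has norm at most $1+C/n$. Dividing by $1+C/n$ and restoring the affine part gives the required approximants.

**Theorem 4.2 (Quantitative statistical robustness with Zolotarev balls)** *For every $r>0$, we have $\kappa(\mathscr Z_2,r)=1+\sqrt2$, and $\kappa(\mathscr Z_s,r)=\infty$ for all integers $s\ge3$.*

A least majorant need not exist in $\mathscr Z_2$, so the previous argument does not apply. Insertion of $C^{1,1}$ functions is the subject of Ilmanen's lemma [2, 9], and we borrow the convex envelope construction of Azagra, Le Gruyer and Mudarra [1]. The additional point here is a sharp gradient bound with no loss in the Hessian bound.

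**Proof.** Dilating $\mathbb R^k$ by a factor $t$ multiplies $\mathsf{dl}_K$ by $t$ and $\mathsf{dl}_{\mathscr Z_2}$ by $t^2$. So $\kappa(\mathscr Z_2,r)$ does not depend on $r$, and Theorem 2.1 determines it.

*Construction of $h$.* Let $f\le g\in\mathscr Z_2$, with $f$ being $L$-Lipschitz. Replacing each function $u$ by $u(L\,\cdot)/L^2$, we may assume that $L=1$. Call a pair $(y,a)$ admissible if $\|a\|\le1$ and
$$\pi_{y,a}(z):=f(y)+\langle a,z-y\rangle-\tfrac12\|z-y\|^2\le g(z)\quad\text{for all }z.$$
For each $y$, the concave function $f(y)-\|\cdot-y\|$ lies below the convex function $g+\frac12\|\cdot-y\|^2$. The slope $a$ of an affine function between them makes $(y,a)$ admissible.

Let $m$ be the supremum of the admissible $\pi_{y,a}$, so that $f\le m\le g$. The admissible pairs form a closed set, and
$$\pi_{y,a}(z)\le f(z)+2\|z-y\|-\tfrac12\|z-y\|^2.$$
Hence the supremum is attained, and $m\le f+2$.

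The function $\varphi:=\frac12\|\cdot\|^2-m$ is a finite-valued infimum of functions of the form $\|\cdot\|^2$ plus an affine function. It is continuous and superlinear, and its second differences with step $v$ are at most $2\|v\|^2$. Its convex envelope $\operatorname{conv}\varphi$ inherits this bound, as one sees by translating all points of a convex combination by $\pm v$ [1, Theorem 2.3]. Therefore
$$h:=\tfrac12\|\cdot\|^2-\operatorname{conv}\varphi\in\mathscr Z_2.$$
Clearly $h\ge m\ge f$. Since $\frac12\|\cdot\|^2-g$ is a convex minorant of $\varphi$, we also have $h\le g$.

*The gradient bound.* Fix $x_0$, and let
$$q(z):=h(x_0)+\langle\nabla h(x_0),z-x_0\rangle+\tfrac12\|z-x_0\|^2,$$
so that $q\ge h\ge m\ge f$. As $\varphi$ is continuous and superlinear, there is a convex combination $x_0=\sum_i\theta_ix_i$ with $\theta_i>0$ and $\operatorname{conv}\varphi(x_0)=\sum_i\theta_i\varphi(x_i)$. The affine function $\frac12\|\cdot\|^2-q$ lies below $\varphi$ and equals $\operatorname{conv}\varphi$ at $x_0$. Hence $q(x_i)=m(x_i)$ for each $i$. Moreover, $\nabla h(x_0)=\sum_i\theta_i\nabla q(x_i)$.

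It therefore suffices to bound $p:=\nabla q(x)$ at a point $x$ where $q(x)=m(x)$. We may assume that $\|p\|\ge1$. Choose an admissible pair with $\pi_{y,a}(x)=q(x)$. Since $\pi_{y,a}\le q$, their gradients agree at $x$. This gives
$$x-y=a-p,\qquad q(x)=f(y)+\tfrac12(\|a\|^2-\|p\|^2).$$
Put $b:=p/\|p\|$ and $z:=x+b-p$. Then
$$q(z)=q(x)+\tfrac12(1-\|p\|^2)\le f(y)+1-\|p\|^2,$$
while
$$\|z-y\|=\|a+b-2p\|\le\|a\|+\|2p-b\|\le2\|p\|.$$
Since $q(z)\ge f(z)\ge f(y)-\|z-y\|$, we obtain $\|p\|^2-1\le2\|p\|$. Thus $\|p\|\le1+\sqrt2$.

*Sharpness.* Let $T:=2+2\sqrt2$ and $f(\xi):=-|\xi_1|$. Let $g(\xi):=\gamma(\xi_1)$, where $\gamma(0)=0$ and
$$\gamma'(t)=\begin{cases}1,&t\le0,\\ \max\{1-t,\ t-T-1\},&0\le t\le T,\\ -1,&t\ge T.\end{cases}$$
Then $g\in\mathscr Z_2$, $\min\gamma'=-(1+\sqrt2)$ and $\gamma(T)=-T$. On $[0,T]$, the function $\gamma(t)+t$ first increases, then decreases, and vanishes at both ends. So $f\le g$, with equality when $\xi_1\notin(0,T)$.

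Let $h\in\mathscr Z_2$ lie between $f$ and $g$, and restrict it to the first axis. Then $h'(0)=1$ and $h'(T)=-1$, which forces $h'\ge\gamma'$ on $[0,T]$. The two derivatives have the same integral over $[0,T]$, so they coincide there. Thus $h$ has Lipschitz constant at least $1+\sqrt2$.

*Orders $s\ge3$.* Every multiple of $\|\xi\|^2$ belongs to $\mathscr Z_s$. All members of a ball therefore have the same second moment. In particular $v_f$ is finite, and the ball around $\delta_0$ is $\{\delta_0\}$.

Take $f(\xi)=|\xi_1|$, and work with measures on the first axis. For $0<\varepsilon<1$, let $R:=\frac12(\delta_\varepsilon+\delta_{-\varepsilon})$. Let $\nu$ be the signed measure on $\{0,\dots,s-1\}$ with the same moments of orders $0,\dots,s-1$ as $R-\delta_0$. These moments are $O(\varepsilon^2)$, so the positive and negative parts $\nu^\pm$ have a common mass $\tau=O(\varepsilon^2)$. Put
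$$Q:=\frac{\delta_0+\nu^+}{1+\tau},\qquad Q':=\frac{R+\nu^-}{1+\tau}.$$
The difference $Q'-Q$ annihilates polynomials of degree less than $s$, so Taylor's formula gives $\mathsf{dl}_{\mathscr Z_s}(Q',Q)=O(\varepsilon^2)$. For small $\varepsilon$ it follows that $v_f(Q,r)\ge\varepsilon/2$. But $v_f(\delta_0,r)=0$ and $\mathsf{dl}_K(\delta_0,Q)=O(\varepsilon^2)$. Lemma 2.1 gives $\kappa(\mathscr Z_s,r)=\infty$. ■

## 5 Statistical robustness of the DRO models with kernel balls

Let $\Xi$ be the closed ball of radius 2 about the origin. Other balls are covered by translation and dilation. Let $\Lambda$ be an orthogonally invariant Borel measure on $\mathbb R^k\setminus\{0\}$ with full support and $\int\min\{1,\|\omega\|^2\}\,d\Lambda<\infty$. Writing $\widehat P$ for the characteristic function of $P$, define
$$\mathsf{dl}_\Lambda(P,Q):=\|\widehat P-\widehat Q\|_\Lambda.$$
Here $\|\cdot\|_\Lambda$ and $\langle\cdot,\cdot\rangle_\Lambda$ are the norm and the real inner product of $L^2(\Lambda)$. This is a ζ-metric. Its generator $\mathscr G_\Lambda$ consists of the functions $\xi\mapsto b+\langle z,e^{i\langle\cdot,\xi\rangle}-1\rangle_\Lambda$ with $b\in\mathbb R$ and $\|z\|_\Lambda\le1$.

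The maximum mean discrepancy of every bounded continuous radial kernel that is characteristic on $\mathbb R^k$ has this form [16]. This includes the Gaussian, Laplace and Matérn kernels. The choice $d\Lambda=\|\omega\|^{-k-1}d\omega$ gives the energy distance, which for $k=1$ is a multiple of the Cramér distance.

The map $\xi\mapsto e^{i\langle\cdot,\xi\rangle}-1$ is continuous from $\Xi$ into $L^2(\Lambda)$, and its norm is bounded by some $C_0$. Hence $\mathsf{dl}_\Lambda$ is weakly continuous, and
$$\mathbb E\,\mathsf{dl}_\Lambda(Q_N,Q)\le C_0/\sqrt N.\tag{5.1}$$
For a 1-Lipschitz $f$ and $d=\mathsf{dl}_\Lambda(P,Q)$, concavity in the radius gives
$$v_f(Q,r)\le v_f(P,r+d)\le v_f(P,r)+\frac dr\big(v_f(P,r)-\mathbb E_Pf\big)\le v_f(P,r)+\frac{4d}r.\tag{5.2}$$
In particular $v_f(\cdot,r)$ is weakly continuous, so (2.1) extends from $\mathscr P_0(\Xi)$ to $\mathscr P(\Xi)$.

We measure the smoothness of the kernel by the condition
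$$(M_\beta)\qquad\int_{\|\omega\|>1}\|\omega\|^\beta\,d\Lambda<\infty.$$
It holds automatically when $\beta\le0$.

### 5.1 Spherical averages

In high dimension, averaging over spheres smooths even a rough kernel. This phenomenon goes back to Schoenberg [15].

Let $\sigma_t$ be the uniform distribution on the sphere of radius $t$. Then $\widehat\sigma_t(\omega)=\Omega(t\|\omega\|)$, where $\Omega(s):=\int\cos(s\theta_1)\,\sigma_1(d\theta)$. All even Taylor coefficients of $\Omega$ are nonzero. The standard decay estimate for smooth measures on a sphere [18, Chapter VIII] gives
$$|\Omega^{(j)}(s)|\le C_j(1+s)^{-(k-1)/2}\qquad(s\ge0,\ j\ge0).\tag{5.3}$$

Put $\phi(t):=\widehat\sigma_t-1$ and $I:=[\frac12,\frac32]$. The map $\phi:[0,2]\to L^2(\Lambda)$ is continuous. If $m\ge1$ and $(M_{2m+1-k})$ holds, then $\phi$ is of class $C^m$ on $I$, by (5.3) and dominated convergence.

Let $S$ be the linear span of $\{\phi(t):0\le t\le2\}$. Each $z\in S$ can be written as
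$$z=M(\widehat{R^+}-\widehat{R^-}),\qquad M>0,\quad R^\pm\in\mathscr P(\Xi).\tag{5.4}$$
Let $\mathcal U$ be the space of functions $u(t)=b+\langle z,\phi(t)\rangle_\Lambda$ with $b\in\mathbb R$ and $z\in S$. By orthogonal invariance,
$$\mathbb E_{P'}u(\|\xi\|)-\mathbb E_Pu(\|\xi\|)=\langle z,\widehat{P'}-\widehat P\rangle_\Lambda\quad\text{for all }P,P'\in\mathscr P(\Xi).\tag{5.5}$$

Let $E_m$ be the space of continuous functions on $[0,2]$ whose restriction to $I$ is of class $C^m$. Give it the norm $\max_{[0,2]}|u|+\sum_{j=1}^m\max_I|u^{(j)}|$.

**Lemma 5.1** *If $m\ge1$ and $(M_{2m+1-k})$ holds, then $\mathcal U$ is dense in $E_m$.*

**Proof.** A continuous linear functional on $E_m$ has the form
$$\ell(u)=\int u\,d\mu_0+\sum_{j=1}^m\int_Iu^{(j)}d\mu_j,$$
with finite signed measures $\mu_j$. Suppose that $\ell$ vanishes on $\mathcal U$. The same formula defines a vector $\ell(\phi)$ in the closure of $S$. This vector is orthogonal to $S$, so it is zero.

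Thus $\ell(t\mapsto\Omega(t\|\omega\|))=0$ for $\Lambda$-almost every $\omega$. By continuity and full support, this holds for every $\omega$. Expanding in powers of $\|\omega\|$ shows that $\ell$ annihilates all even polynomials.

Even polynomials are dense in $E_m$: approximate first by a $C^m$ function on $[0,2]$ that is constant near 0, and then apply Weierstrass' theorem in the variable $t^2$. Hence $\ell=0$. ■

### 5.2 Failure of uniform robustness

**Theorem 5.1 (No uniform robustness in dimension at least four)** *If $(M_{4-k})$ holds, then $\kappa(\mathscr G_\Lambda)=\infty$. In particular, this holds for every $\Lambda$ when $k\ge4$.*

Some restriction on the dimension is necessary, since the energy distance has constant 1 when $k=1$ (Example 2.1). The proof turns robustness into a differential inequality in the radius, which a small splitting of a sphere then violates.

**Proof.** *Step 1: there are $t_0\in(\frac34,\frac54)$ and $u\in\mathcal U$ such that $u(t_0)=0$ and $u(t)\ge(t-t_0)^2$ on $[0,2]$.*

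We use the classical tilting argument for generic quadratic growth. Let $\delta=1/100$. By Lemma 5.1 with $m=1$, there are $w_1,w_2\in\mathcal U$ within $\delta$ of $t-1$ and $(t-1)^2$, respectively, in $E_1$. The function
$$\Phi(\lambda):=\min_{0\le t\le2}\{w_2(t)-\lambda w_1(t)\}$$
is concave and Lipschitz on $\mathbb R$. Choose $\lambda_0\in(0,\delta)$ at which $\Phi$ has a second-order expansion, and let $t_0$ be a minimizer for $\lambda_0$. Then $(t_0-1)^2\le6\delta<1/16$ and $\Phi'(\lambda_0)=-w_1(t_0)$. For some $C>0$ and all $\lambda$,
$$\Phi(\lambda)\ge\Phi(\lambda_0)-w_1(t_0)(\lambda-\lambda_0)-C(\lambda-\lambda_0)^2.$$
Combine this with $w_2(t)-\lambda w_1(t)\ge\Phi(\lambda)$ and optimize over $\lambda$. The result is
$$w_2(t)-\lambda_0w_1(t)-\Phi(\lambda_0)\ge\frac{(w_1(t)-w_1(t_0))^2}{4C}\ge\frac{(t-t_0)^2}{16C}.$$
The last inequality uses $w_1'\ge1-\delta$ on $I$, and the uniform approximation outside $I$. A multiple of the left side is the required $u$. Let $z$, $M$ and $R^\pm$ be associated with $u$ as in (5.4) and (5.5).

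*Step 2: a differential inequality.* Put $P:=\sigma_{t_0}$, $f(\xi):=|\|\xi\|-t_0|$ and $e(r):=v_f(P,r)$. The function $e$ is concave and nondecreasing, and $0<e\le2$. Let $P'$ attain $e(r)$, which is possible by weak compactness. Put $y:=\widehat{P'}-\widehat P$. By Jensen's inequality and (5.5),
$$e(r)^2\le\mathbb E_{P'}u(\|\xi\|)=\langle z,y\rangle_\Lambda\le\|z\|_\Lambda\,r.\tag{5.6}$$
In particular, $e(0+)=0$.

Suppose that $\kappa:=\kappa(\mathscr G_\Lambda)$ is finite. For $\tau>0$, let
$$Q:=\frac{P+\tau R^+}{1+\tau},\qquad Q':=\frac{P'+\tau R^-}{1+\tau}.\tag{5.7}$$
By (5.6), for all sufficiently small $\tau$,
$$\mathsf{dl}_\Lambda(Q',Q)^2\le\|y-\tau z/M\|_\Lambda^2\le r^2-\tau e(r)^2/M=:r_\tau^2.$$
Since $\mathsf{dl}_K(P,Q)\le4\tau$, inequality (2.1) yields
$$e(r)-2\tau\le\mathbb E_{Q'}f\le v_f(Q,r_\tau)\le e(r_\tau)+4\kappa\tau.$$
Letting $\tau\downarrow0$ gives $e(r)^2e'(r)\le2M(4\kappa+2)r$ wherever $e$ is differentiable. By integration,
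$$e(r)^3\le3M(4\kappa+2)\,r^2.\tag{5.8}$$

*Step 3: a contradiction.* For $0<\varepsilon<1/4$, let $r_\varepsilon$ be the distance from $P$ to $\frac12(\sigma_{t_0-\varepsilon}+\sigma_{t_0+\varepsilon})$. Then $e(r_\varepsilon)\ge\varepsilon$. By (5.3) with $j=0$ and $j=2$,
$$\frac{r_\varepsilon^2}{\varepsilon^3}\le C\int\frac{\min\{1,\varepsilon\|\omega\|\}^4}{(\varepsilon\|\omega\|)^3}\;\|\omega\|^3(1+\|\omega\|)^{1-k}\,d\Lambda.$$
The fraction in the integrand is at most 1 and tends to 0 pointwise. The remaining factor is integrable by $(M_{4-k})$. Thus $r_\varepsilon^2=o(\varepsilon^3)$, which contradicts (5.8). ■

With slightly more smoothness we obtain a rate. It holds at finite sample sizes, including for the usual radius of order $N^{-1/2}$.

**Theorem 5.2 (Rate of blow-up)** *Let $m\ge2$ be even, and assume $(M_{2m+1-k})$. For every $\alpha>0$ there are $c,r_0>0$ such that*
$$\kappa_N(\mathscr G_\Lambda,r)\ge c\,r^{-1+1/m}\qquad\text{whenever }\ \alpha/\sqrt N\le r\le r_0.$$
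*In the other direction, $(M_2)$ implies $\kappa(\mathscr G_\Lambda,r)\le C/r$ for all $r>0$.*

When $k\ge5$, the choice $m=2\lfloor(k-1)/4\rfloor$ is allowed for every kernel. For the Gaussian kernel every even $m$ is allowed in every dimension, so
$$\kappa_N(\mathscr G_\Lambda,\alpha/\sqrt N)=N^{1/2-o(1)}.$$

**Proof.** The upper bound follows from (5.2), Lemma 2.1 and the inequality $|\widehat P(\omega)-\widehat Q(\omega)|\le\|\omega\|\,\mathsf{dl}_K(P,Q)$.

For the lower bound, let $\pi'$ be the uniform distribution on $[-1,1]$. Let $\pi$ be its Gauss quadrature measure with $m/2$ nodes $a_i$. These two probability measures have the same moments up to order $m-1$. For small $\varepsilon>0$, put $t_i:=1+\varepsilon a_i$ and
$$P:=\int\sigma_{1+\varepsilon a}\,\pi(da),\qquad P':=\int\sigma_{1+\varepsilon a}\,\pi'(da),\qquad f(\xi):=\min_i|\|\xi\|-t_i|.$$
Then $f$ is nonnegative and 1-Lipschitz, and $\mathbb E_{P'}f=c_0\varepsilon$ with $c_0>0$ depending only on $m$.

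*Step 1: the real data.* By Lemma 5.1, every $m$-jet at $t=1$ is realized by a member of $\mathcal U$. Choose $u_0,\dots,u_m\in\mathcal U$ with the same $m$-jets at 1 as $1,\ t-1,\ \dots,\ (t-1)^m$. By first approximating and then correcting the jet, we can take $u_m$ arbitrarily close to $(t-1)^m$ in $E_m$. In particular, we arrange that $u_m^{(m)}\ge\frac34m!$ on $I$ and $u_m\ge2^{-m-1}$ outside $I$.

List each $t_i$ twice. For $0\le j<m$, let $\ell_j$ be the divided difference at the first $j+1$ points of this list. As $\varepsilon\to0$, we have $\ell_j(u)\to u^{(j)}(1)/j!$ for each $u\in E_m$. So the matrix $(\ell_j(u_l))_{j,l<m}$ tends to the identity, and $\ell_j(u_m)\to0$. Hence there are coefficients $b_l(\varepsilon)\to0$ such that
$$u:=u_m-\sum_{l<m}b_l(\varepsilon)u_l$$
has a double zero at every $t_i$.

For small $\varepsilon$, we have $u^{(m)}\ge m!/2$ on $I$ and $u\ge2^{-m-2}$ outside $I$. The Hermite remainder formula gives $u(t)\ge\frac12\prod_i(t-t_i)^2$ on $I$. Therefore $f(\xi)^m\le Cu(\|\xi\|)$ on $\Xi$, with $C$ independent of $\varepsilon$.

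The function $u(\|\cdot\|)$ vanishes on the support of $P_N$, and the vector representing $u$ stays bounded as $\varepsilon\to0$. Jensen's inequality and (5.5) now give
$$v_f(P_N,r)\le(C_1r)^{1/m}\quad\text{almost surely},\tag{5.9}$$
where $C_1$ does not depend on $\varepsilon$, $r$ or $N$.

*Step 2: the contaminated data.* Put $c_1:=c_0\alpha/(2(\alpha+C_0))$. Fix $\eta>0$ with $(C_1\eta)^{1/m}\le c_1/2$, and define $\varepsilon$ by $r=\eta\varepsilon^m$.

By Taylor's formula in $L^2(\Lambda)$, the vector $\varepsilon^{-m}(\widehat{P'}-\widehat P)$ converges to a multiple of $\phi^{(m)}(1)$. This limit lies in the closure of $S$. Choose $z\in S$ within $\eta/2$ of it, and write $z$ as in (5.4). Define $Q$ and $Q'$ by (5.7) with $\tau=M\varepsilon^m$. For small $r$,
$$\mathsf{dl}_\Lambda(Q',Q)\le r,\qquad \mathsf{dl}_K(P,Q)\le4M\varepsilon^m,\qquad \mathbb E_{Q'}f\ge c_0\varepsilon/2.$$

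Let $\theta:=r/(r+\mathsf{dl}_\Lambda(Q_N,Q))$. The mixture $(1-\theta)Q_N+\theta Q'$ lies within distance $r$ of $Q_N$. By (5.1), Jensen's inequality and $r\ge\alpha/\sqrt N$, we have $\mathbb E\theta\ge\alpha/(\alpha+C_0)$. Hence $\mathbb E\,v_f(Q_N,r)\ge c_1\varepsilon$. On the other hand, (5.9) gives $\mathbb E\,v_f(P_N,r)\le c_1\varepsilon/2$.

The Kantorovich distance between two laws on $\mathbb R$ is at least the difference of their means. Therefore
$$\kappa_N(\mathscr G_\Lambda,r)\ge\frac{c_1}{8M}\,\varepsilon^{1-m}=c\,r^{-1+1/m}.\qquad■$$

## 6 Concluding remarks

The ζ-structure of an ambiguity set does not by itself ensure statistical robustness. Robustness is equivalent to the insertion property of Theorem 2.1, and it can fail in three ways. The Kolmogorov ball in dimension three gives a discontinuous optimal value. Zolotarev balls of order at least three give a value that is not Lipschitz at any radius. Smooth kernel balls give a Lipschitz value at each radius, but the constant diverges as the radius shrinks.

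These are worst-case statements over Lipschitz losses and data distributions, and particular losses or regular distributions may behave better. We have not determined whether a kernel in dimension two or three that violates $(M_{4-k})$ can have a finite constant. The energy distance is the natural test case. The constants of the Zolotarev balls of fractional order between one and two also remain open.

## References

[1] D. Azagra, E. Le Gruyer and C. Mudarra, Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *Journal of Functional Analysis*, 274: 3003–3032, 2018.

[2] P. Bernard, Lasry–Lions regularization and a lemma of Ilmanen. arXiv:1001.3129, 2010.

[3] D. Bertsimas, V. Gupta and N. Kallus, Robust sample average approximation. *Mathematical Programming*, 171: 217–282, 2018.

[4] M. Brokate and J. Sprekels, *Hysteresis and Phase Transitions*. Springer, New York, 1996.

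[5] R. Cont, R. Deguest and G. Scandolo, Robustness and sensitivity analysis of risk measurement procedures. *Quantitative Finance*, 10: 593–606, 2010.

[6] C. Dellaporta, A. Barp and F.-X. Briol, MMD-DRO bridges distributional and contamination robustness. arXiv:2612.06064, 2026.

[7] K. Fan, Minimax theorems. *Proceedings of the National Academy of Sciences*, 39: 42–47, 1953.

[8] L. Fang, J. Cheng, G. A. Hanasusanto and Y. Wang, Distributionally robust optimization via targeted integral probability metrics for general data processes. arXiv:2607.05731, 2026.

[9] A. Fathi and M. Zavidovique, Ilmanen's lemma on insertion of $C^{1,1}$ functions. arXiv:1007.3463, 2010.

[10] S. Guo and H. Xu, Statistical robustness in utility preference robust optimization models. *Mathematical Programming*, 190: 679–720, 2021.

[11] V. Krätschmer, A. Schied and H. Zähle, Comparative and qualitative robustness for law-invariant risk measures. *Finance and Stochastics*, 18: 271–295, 2014.

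[12] A. Müller, Integral probability metrics and their generating classes of functions. *Advances in Applied Probability*, 29: 429–443, 1997.

[13] A. Pichler and H. Xu, Quantitative stability analysis for minimax distributionally robust risk optimization. *Mathematical Programming*, 191: 47–77, 2022.

[14] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[15] I. J. Schoenberg, Metric spaces and completely monotone functions. *Annals of Mathematics*, 39: 811–841, 1938.

[16] B. K. Sriperumbudur, A. Gretton, K. Fukumizu, B. Schölkopf and G. R. G. Lanckriet, Hilbert space embeddings and metrics on probability measures. *Journal of Machine Learning Research*, 11: 1517–1561, 2010.

[17] M. Staib and S. Jegelka, Distributionally robust optimization and generalization in kernel methods. *Advances in Neural Information Processing Systems*, 32, 2019.

[18] E. M. Stein, *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals*. Princeton University Press, 1993.

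[19] W. Wang, H. Xu and T. Ma, Quantitative statistical robustness for tail-dependent law invariant risk measures. *Quantitative Finance*, 2021.

[20] H. Xu and S. Zhang, Quantitative statistical robustness in distributionally robust optimization models. Preprint, Optimization Online, 2021.

[21] C. Zhao and Y. Guan, Data-driven risk-averse two-stage stochastic program with ζ-structure probability metrics. Preprint, Optimization Online, 2015.

[22] J.-J. Zhu, W. Jitkrittum, M. Diehl and B. Schölkopf, Kernel distributionally robust optimization. *Proceedings of AISTATS*, PMLR 130, 2021.

[23] V. M. Zolotarev, Probability metrics. *Teoriya Veroyatnostei i ee Primeneniya*, 28: 264–287, 1983.
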